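# How Much Must a Corrector Know? A Cube-Root Law for Self-Correcting Self-Consuming Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models that are retrained on their own samples drift and eventually collapse. Gillman et al. (2024) proposed passing each synthetic sample through a corrector built from expert knowledge, but their guarantee concerns an idealized corrector with access to the target distribution. We determine what a pointwise corrector can achieve without that access, for maximum likelihood training of exponential families with $n$ synthetic samples per generation. If two independent Gaussian coordinates of the data have known means, then one periodic schedule of correctors keeps *all* parameters within $O((\log T/n)^{1/3})$ of their initial values for $T$ generations, using no further real data. For $T\ge n^9$, no schedule has a better rate, even if it knows all parameters but one. If no constraint on the parameters is known, then no polynomial rate is possible over long horizons. We also find the optimal rate when real data are mixed in.

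## 1. Introduction

A generative model that is repeatedly refitted to $n$ of its own samples accumulates sampling noise. In regular parametric models it loses a constant amount of accuracy in about $n$ generations (Shumailov et al., 2024; Jangjoo et al., 2025).

Gillman et al. (2024) suggested repairing each synthetic sample before it is reused. Their experiments use a physics simulator and a nearest-centroid map, which act on one sample at a time and encode only partial knowledge of the data. Their theorem instead uses the operation $p\mapsto(p+\gamma p_{\theta^\star})/(1+\gamma)$, which requires the optimal model $p_{\theta^\star}$ itself. They argue that a full description of the target should be unnecessary in practice. The appeal of self-correction rests on this claim.

There is a natural reason to doubt it. A constraint tells the corrector when the model has left the set of admissible distributions. It seems to say nothing about drift *within* that set.

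In this paper we show that a corrector can stop this drift too, and we determine how well. Our **main theoretical findings** are:

1. **Partial knowledge gives exponential stability** (Theorem 4.3). With two known coordinates, a fully synthetic loop stays $\varepsilon$-accurate for $\exp(\Omega(n\varepsilon^3))$ generations. A polynomial rate is still possible with one known coordinate. With a bounded number of known coordinates, it is possible using a single fixed corrector.
2. **The exponent is optimal** (Theorem 4.4). If even one degree of freedom of the target is unknown, no sequence of pointwise correctors lasts longer than $\mathrm{poly}(n)\exp(O(n\varepsilon^3))$ generations.
3. **Some knowledge is necessary** (Theorem 4.5). With no constraint on the target, accuracy $n^{-b}$ cannot be kept for superpolynomially many generations, for any $b>0$.

The two lower bounds hold in every regular exponential family. They require no smoothness, boundedness or unbiasedness of the correctors.

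## 2. Related Work

### 2.1. Avoiding Collapse with More Data

Alemohammad et al. (2024) and Shumailov et al. (2024) document collapse, and Suresh et al. (2024) compute its rate in basic models. Jangjoo et al. (2025) trace it to a martingale property of exponential families. Known remedies retain real data (Bertrand et al., 2024), accumulate all data (Dey & Donoho, 2024), add fresh real data (Turgeman & Tirer, 2026), or let the sample size grow superlinearly (Xu et al., 2025). Our loop has a constant sample size, and it may discard the real data after the first fit.

### 2.2. Correcting and Verifying Synthetic Data

The theorem of Gillman et al. (2024) needs the idealized corrector and a synthetic-to-real ratio below one. Yi et al. (2025) show that verified retraining in linear regression converges to the verifier's "knowledge center", so the long-run error equals the verifier's own error. Sheen & Zhou (2026) also analyze verification in linear regression. Guarantees based on contraction toward one point make the loop only as accurate as that point. Our correctors keep an accuracy much finer than their own knowledge. We are not aware of an earlier minimax rate for pointwise correction.

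### 2.3. Ideas from Other Areas

Breaking a continuum of equilibria into discrete wells is a known way to suppress diffusion in models of working memory (Kilpatrick et al., 2013). Burak & Fiete (2012) bound such diffusion by Fisher information. Our way of creating narrow wells resembles Ramsey's (1950) method of measuring a frequency through accumulated phase. We also use the stable ordering of Chebyshev factors (Lebedev & Finogenov, 1971), a sampling inequality of the type in Narcowich et al. (2005), and the variance bound of Chapman & Robbins (1951). Change of measure and moment matching are standard tools for lower bounds.

## 3. Overall Training Procedure

A *pointwise corrector* is a measurable map $\pi(x,\xi)$ that turns one sample $x$ into another, using an independent random seed $\xi$. A *schedule* is a sequence $(\pi_t)$ of correctors chosen in advance. A corrector sees neither the model, nor the real data, nor the other samples.

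> **Algorithm 1: Iterative retraining with pointwise correction**
>
> Fit $p_{\mu_0}$ to the real data by maximum likelihood. For $t=0,1,2,\dots$:
>
> 1. Draw $X_{t,1},\dots,X_{t,n}$ independently from $p_{\mu_t}$.
> 2. Let $\mu_{t+1}$ maximize
> $$\alpha\,\mathbb E_{x\sim\hat p_{\rm data}}\log p_\mu(x)+\frac{1-\alpha}{n}\sum_{i=1}^n\log p_\mu\big(\pi_t(X_{t,i},\xi_{t,i})\big).$$

With $\alpha=1/(1+\lambda)$, this is the objective of Gillman et al. We take $\alpha\in[0,1/2]$, so that $\lambda\ge1$. The case $\alpha=0$ is the fully synthetic loop.

## 4. Theoretical Analysis

### 4.1. Preliminaries

The model class is a minimal exponential family with sufficient statistic $\Phi\in\mathbb R^d$ and an open natural parameter space. We index it by the mean $\mu=\mathbb E_\mu\Phi$. The means form an open convex set $M$, on which the natural parameter $\theta(\mu)$ is smooth (Brown, 1986). On compact subsets of $M$, KL divergence is comparable to squared Euclidean distance.

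Write $g_t=\Phi\circ\pi_t$. Algorithm 1 becomes

$$\mu_{t+1}=\alpha\mu_0+\frac{1-\alpha}{n}\sum_{i=1}^n g_t(X_{t,i},\xi_{t,i}).\tag{1}$$

Leaving $M$ counts as failure. Expert knowledge is a compact set $\mathcal K\subset M$ known to contain $\mu_0$. A schedule may depend on $\mathcal K,n,T,\alpha$ and the desired accuracy, but not on $\mu_0$.

**Definition 4.1.** A schedule *holds $\mathcal K$ to accuracy $\varepsilon$ for $T$ generations* if
$$\mathbb P\Big(\max_{t\le T}|\mu_t-\mu_0|\le\varepsilon\Big)\ge\tfrac12\qquad\text{for every }\mu_0\in\mathcal K.$$
The *optimal drift* $\varepsilon^\star(n,T,\alpha)$ is the infimum of the accuracies that some schedule attains.

Constants $c,C,\varepsilon_0>0$ depend only on the family and on $\mathcal K$.

#### 4.1.1. Understanding the difficulty

One would like to round the parameter to a grid of spacing $\varepsilon$. Rounding the samples does not do this. If $X\sim\mathcal N(\mu,1)$, then $\mathbb E\sin(X/\varepsilon)=e^{-1/(2\varepsilon^2)}\sin(\mu/\varepsilon)$, so a fine pattern applied to samples has almost no effect on the mean.

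#### 4.1.2. Understanding the cube root

Here is the intuition for the construction. A coordinate with a known target value can be perturbed slightly and later reset, so the model can carry a short computation in it. Running the Chebyshev recurrence there for $1/\varepsilon$ generations produces a function of an unknown parameter that oscillates at scale $\varepsilon$. Feeding this function back creates the wells that rounding could not. To escape a well, noise must move the parameter by about $\varepsilon$ in $1/\varepsilon$ generations, which has probability about $\exp(-n\varepsilon^3)$.

### 4.2. Assumptions

Only the positive result needs further structure.

**Assumption 4.2.** The following hold.

1. A sample is a pair $(x,y)\in\mathcal X\times\mathbb R^r$ with law $q_z\otimes\mathcal N(u,I_r)$. Thus $\mu=(z,u)$ and $\Phi(x,y)=(\phi(x),y)$.
2. The $q_z$ form a minimal regular exponential family with positive Lebesgue densities on a connected open set $\mathcal X$. The statistic $\phi:\mathcal X\to\mathbb R^k$ is $C^2$.
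3. $\mathcal K=\mathcal Z\times\{0\}$, where $\mathcal Z$ is any compact set of mean parameters.

We call the coordinates of $y$ *pilots*. Their means are learned like all other parameters, and their errors count toward the drift. Examples of $q_z$ include Gaussians with unknown mean and covariance, and the gamma and Dirichlet families.

### 4.3. Iterative Retraining with Pointwise Correction

**Theorem 4.3 (Stability from Partial Knowledge).** *Suppose Assumption 4.2 holds and $\varepsilon\le\varepsilon_0$. There are schedules of deterministic correctors with the following guarantees, for all $n,T\ge1$ and all $\mu_0\in\mathcal K$.*

**A.** *If $r\ge2$, then for each $\alpha\in[0,1/2]$ a schedule of period $O(1/\varepsilon)$ satisfies*
$$\mathbb P\Big(\max_{t\le T}|\mu_t-\mu_0|>\varepsilon\Big)\le CT\exp\big(-cn\varepsilon^2(\varepsilon+\alpha)\big).$$

**B.** *If $r\ge1$ and $\alpha=0$, a periodic schedule makes this probability at most $CT\exp(-cn\varepsilon^{44})$.*

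**C.** *There is $r_0$, depending only on $(q_z)$ and $\mathcal Z$, such that for $r\ge r_0$ the bound in B is attained by one corrector used in every generation.*

We have not optimized the exponent $44$.

**Theorem 4.4 (The Limit of Pointwise Correction).** *In any minimal regular exponential family, let $\mathcal K$ be connected and contain more than one point. Let $n\ge C$, $\varepsilon\le\varepsilon_0$ and $\alpha\in[0,1/2]$. If a schedule holds $\mathcal K$ to accuracy $\varepsilon$ for $T$ generations, then*
$$T\le Cn^8\exp\big(Cn\varepsilon^2(\varepsilon+\alpha)\big).$$

**Theorem 4.5 (Necessity of Expert Knowledge).** *In any minimal regular exponential family, let $\mathcal K$ have nonempty interior, and let $\alpha=0$. For every $b>0$ there is an integer $D$ such that, for $n\ge D$, no schedule holds $\mathcal K$ to accuracy $n^{-b}$ for $n^D$ generations.*

We prove these theorems in Appendices B, C and D.

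**Corollary 4.6 (Cube-Root Law).** *Suppose Assumption 4.2 holds with $r\ge2$, and $\mathcal Z$ is connected and is not a single point. For $n\ge C$, $n^9\le T\le e^{cn}$ and $\alpha\in[0,1/2]$,*
$$\varepsilon^\star(n,T,\alpha)\asymp\min\left\{\Big(\frac{\log T}{n}\Big)^{1/3},\ \Big(\frac{\log T}{\alpha n}\Big)^{1/2}\right\}.$$

*Proof.* Call the right side $\bar\varepsilon$. Then $\log T\le n\bar\varepsilon^2(\bar\varepsilon+\alpha)\le2\log T$. At a large constant multiple of $\bar\varepsilon$, the bound in Theorem 4.3A is below $1/2$. At a small constant multiple, Theorem 4.4 would give $T\le Cn^8T^{1/20}$, which is false. ∎

**Remark 4.7.** Appendix B.2 shows that the second rate needs no correction. So optimal pointwise correction is worth a real-data weight of order $(\log T/n)^{1/3}$. Above that weight, it can improve the worst-case drift only by a constant factor.

**Remark 4.8.** The proof of Theorem 4.3A allows $|u_0|\le c\varepsilon$. After slightly enlarging $\mathcal Z$, it therefore covers an initial fit to $N\gg\varepsilon^{-2}$ real samples from a member of $\mathcal K$.

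## 5. Toy Example: Gaussian

Let $p_\mu=\mathcal N(\mu,I_d)$ and $\alpha=0$. Suppose the expert knows $r$ independent linear constraints on $\mu$, and $\mathcal K$ is a ball in the resulting affine subspace. A rigid motion puts this in the form of Assumption 4.2.

The obvious corrector projects each sample onto the subspace. If $r<d$, the free coordinates then perform a random walk, and the drift has order $\sqrt{T/n}$. For superpolynomial $T\le e^{cn}$, our results give:

| Known constraints | Optimal drift |
|---|---|
| $r=0$ | at least $n^{-o(1)}$ |
| $r=1<d$ | between $c(\log T/n)^{1/3}$ and $C(\log T/n)^{1/44}$ |
| $2\le r<d$ | $\Theta\big((\log T/n)^{1/3}\big)$ |
| $r=d$ | $0$ |

For example, with two constraints the error stays $O(n^{-1/6})$ for $e^{\sqrt n}$ generations. Projection loses that accuracy after about $n^{2/3}$ generations.

## 6. Conclusion

Self-correction can give a self-consuming loop an exponentially long lifetime without knowledge of the target. In the Gaussian location model, one constraint is necessary and sufficient for a polynomial rate. Two constraints give the cube-root rate, and further constraints do not improve the rate until they determine the target. It remains open whether one pilot, or one fixed corrector, can reach the exponent $1/3$.

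## A. Mathematical Setup

**Lemma A.1.** *Every $\mu^\circ\in M$ is the center of a closed ball $U\subset M$ with the following properties.*

1. *If $|g|\le1$, then $\mu\mapsto\mathbb E_\mu g$ has $C^j(U)$ norm at most $C_j$.*
2. *Let $\rho,\rho'$ be probability measures on a ball of radius $s$ inside $U$, with means $\bar\rho,\bar\rho'$. Put $p_\rho=\int p_\mu\,d\rho(\mu)$. For all $\nu\in U$,*
$$\mathbb E_\nu\big(p_{\rho'}/p_\rho-1\big)^2\le C\big(|\bar\rho-\bar\rho'|+s^2\big)^2.$$

*Proof.* Choose $\sigma>0$ with $\mathbb E_{\mu^\circ}e^{7\sigma|\Phi|}<\infty$, and choose $U$ on which $|\theta(\mu)-\theta(\mu^\circ)|\le\sigma$. On $U$,
$$ce^{-\sigma|\Phi|}\le p_\mu/p_{\mu^\circ}\le Ce^{\sigma|\Phi|}.$$
Each $\mu$-derivative of $p_\mu$ is $p_\mu$ times a polynomial in $\Phi$ with bounded coefficients. It is therefore bounded by $C_je^{2\sigma|\Phi|}p_{\mu^\circ}$, which proves part 1. Taylor expansion at the center of the small ball gives
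$$|p_{\rho'}-p_\rho|\le C(|\bar\rho-\bar\rho'|+s^2)e^{2\sigma|\Phi|}p_{\mu^\circ}.$$
Divide by $p_\rho$, square, and integrate against $p_\nu$ to get part 2. ∎

**Lemma A.2.** *Let $Y_1,\dots,Y_n$ be i.i.d. vectors with average $\bar Y$, and let $\delta=\mathbb P(|\bar Y|>R)$. Then $\mathbb P(\max_i|Y_i|>5nR)\le3n\delta$.*

*Proof.* Assume $3n\delta<1$. Replacing $Y_1$ by an independent copy $Y_1'$ changes the average by $(Y_1'-Y_1)/n$. Hence $\mathbb P(|Y_1-Y_1'|>2nR)\le2\delta$, and some fixed $v$ satisfies $\mathbb P(|Y_1-v|>2nR)\le2\delta$. With positive probability, all $Y_i$ are within $2nR$ of $v$ and $|\bar Y|\le R$. So $|v|\le3nR$, and a union bound finishes the proof. ∎

**Truncation.** Staying in a ball inside $U$ forces the average in (1) to be bounded by a constant $R$. Replace $g_t$ by zero wherever $|g_t|>5nR$, and couple the original and truncated chains. By Lemma A.2, at each step before exit, a truncation is at most $3n$ times as likely as an exit. Summing over steps, truncation multiplies the exit probability over any time window by at most $4n$. All states of the truncated chain have norm at most $Cn$.

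**Lemma A.3.** *Suppose $|g_t|\le C(1+|\Phi|)$. Let $\zeta_t=\mu_{t+1}-\mathbb E[\mu_{t+1}\mid\mu_t]$ before a stopping time, and $\zeta_t=0$ from that time on. Suppose $\mu_t$ lies in a fixed compact subset of $M$ before that time. For fixed matrices with $\|W_t\|\le\Lambda$ and $\sum_t\|W_t\|^2\le V$,*
$$\mathbb P\Big(\Big|\sum_tW_t\zeta_t\Big|>s\Big)\le C\exp\big(-cn\min\{s^2/V,\ s/\Lambda\}\big).$$

*Proof.* On a compact set of parameters, $\Phi$ has a uniform exponential moment. So the conditional expectation of $e^{\langle v,\zeta_t\rangle}$ is at most $e^{C|v|^2/n}$ for $|v|\le cn$. Multiply these bounds and apply Chernoff's method to each coordinate. ∎

## B. Mathematical Theory: The Proof of Theorem 4.3

### B.1. Ingredients

Fix a compact neighborhood $\mathcal Z'$ of $\mathcal Z$ in the mean space. Rescaling $\phi$, we may assume $\mathcal Z'\subset[-\frac12,\frac12]^k$. The constructions in B.3 and B.4 set unused pilots to zero.

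**Reading a pilot.** Put $\psi(y)=\sqrt e\sin y$, coordinatewise. This function is bounded, and $\mathbb E\psi(y)=\sin u$.

**Moving the parameter.** By minimality and connectedness, $\nabla\langle v,\phi\rangle$ is not identically zero for any unit vector $v$. By compactness of the unit sphere, there is a continuous, compactly supported $\chi\ge0$ on $\mathcal X$ such that the matrix
$$G(z)_{il}=\mathbb E_z\big[\chi\,\langle\nabla\phi_i,\nabla\phi_l\rangle\big]$$
is positive definite for every $z$. It is smooth in $z$. Put $V_l=\chi\nabla\phi_l$. For small $h$ we have $x+hV_l(x)\in\mathcal X$, and
$$\mathbb E_z\,\phi(x+hV_l(x))=z+hG(z)e_l+O(h^2).\tag{2}$$
By the Weierstrass theorem, fix a polynomial matrix $P_{lj}(z)=\sum_\beta c_{lj\beta}z^\beta$ with
$$\|G(z)P(z)-I\|_{\infty\to\infty}\le1/8\quad\text{on }\mathcal Z'.\tag{3}$$

**Lemma B.1.** *Let $L$ be large. There are square matrices $W_1(s),\dots,W_L(s)$, affine in $s$ with bounded coefficients, such that for $|s|\le1$:*

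1. *Every product of consecutive matrices has norm at most $\Lambda$.*
2. *The function $f=e_1^\top W_L\cdots W_1e_1$ satisfies $|f|\le2$ and $|f'|\le CL$.*
3. *Every subinterval of length $4\pi/L$ contains a point with $f\ge1$ and a point with $f\le-1$.*

*In dimension two one can take $\Lambda=3$. In dimension one, for $L=2^m$, one can take $\Lambda=L^4$.*

*Proof.* Write $s=2\cos\vartheta$ with $\vartheta\in[\pi/3,2\pi/3]$, so that $1/2\le|d\vartheta/ds|\le1$.

In dimension two, take every matrix equal to
$$S(s)=\begin{pmatrix}s&-1\\1&0\end{pmatrix}.$$
The entries of its powers have the form $\pm\sin(j\vartheta)/\sin\vartheta$. Thus all powers have norm at most $3$, and $f=\sin((L+1)\vartheta)/\sin\vartheta$.

In dimension one, put $T_0=s$ and $T_{i+1}=T_i^2-2$, so that $T_i=2\cos(2^i\vartheta)$. For $|v|\le2$,
$$T_{i+1}-v=(T_i-\sqrt{v+2})(T_i+\sqrt{v+2}).$$
Applied recursively to $f=T_m$, this gives a binary tree of factors, each bounded by $4$. Let $W_1,\dots,W_L$ be its leaves in order. A run of consecutive leaves is a disjoint union of at most $2m$ subtrees, so its product is bounded by $4^{2m}=L^4$.

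Parts 2 and 3 follow from the formulas for $f$. ∎

Put $F(z)=(f(z_1),\dots,f(z_k))$. For the analysis only, choose $b_j^-<z_{0,j}<b_j^+$, each at distance between $1/L$ and $14/L$ from $z_{0,j}$, with $f(b_j^-)\ge1$ and $f(b_j^+)\le-1$. Let $\mathcal B=\prod_j[b_j^-,b_j^+]$.

**Lemma B.2.** *Suppose $\delta>0$, $\delta\sup|f'|<1$, $\gamma\in[\frac12,1]$ and $|e|_\infty\le\frac12$. If $z\in\mathcal B$, then $z+\delta(\gamma F(z)+e)\in\mathcal B$.*

*Proof.* The map $s\mapsto s+\delta\gamma f(s)$ is increasing. It moves each endpoint inward by at least $\delta/2$. ∎

Each construction below keeps $|\mu_t-\mu_0|\le C/L$. We take $L$ to be a sufficiently large constant multiple of $1/\varepsilon$, rounded to a power of two in part B and to an odd integer in part C.

### B.2. Large Real-Data Weight

Suppose $\alpha\ge c'\varepsilon$ for a fixed $c'>0$, and use the identity corrector. Up to the first exit from the $\varepsilon$-ball,
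$$\mu_t-\mu_0=\sum_{s<t}(1-\alpha)^{t-1-s}\zeta_s.$$
Lemma A.3 with $V=1/\alpha$, together with a union bound, gives failure probability at most $CT\exp(-cn\alpha\varepsilon^2)$. This proves part A in this range.

### B.3. Periodic Schedules: Parts A and B

Let $\kappa$ be a small constant, chosen below, and let $L\ge1/\kappa$. Until $\kappa$ is fixed, implied constants do not depend on it. Put
$$a=\frac1{\Lambda^2L},\qquad\delta=\kappa a^2L.$$
We assume $\alpha\le\kappa^2a^2L$. This covers part B. Since $\Lambda=3$ in part A, it also covers the range left by B.2. We allow $|u_0|\le1/L$.

**The schedule.** A *cycle* has one phase for each coefficient $c_{lj\beta}$. A phase has four stages.

1. *Reset* (one step): $(x,y)\mapsto(x,ae_1)$.
2. *Oscillate* ($L$ steps): $(x,y)\mapsto\big(x,W_i(\phi_j(x))\psi(y)\big)$ for $i=1,\dots,L$.
3. *Multiply* ($|\beta|$ steps): $(x,y)\mapsto(x,\phi_i(x)\psi(y))$, once for each factor $z_i$ of $z^\beta$.
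4. *Push* ($L$ steps): $(x,y)\mapsto\big(x+\kappa a\,c_{lj\beta}\,\psi(y)_1V_l(x),\ \psi(y)\big)$.

The cycle has $O(L)$ steps and is repeated forever.

**One cycle.** Condition on the state at the start of a cycle, and suppose its first component $z$ lies in $\mathcal B$. Stop at the first later time at which $|z_t-z|>1/L$ or $|u_t|>2\Lambda a$.

Before that time, the real-data term changes the conditional mean by $O(\alpha/L)=O(\kappa^2a^2)$. Independence of $x$ and $y$, together with (2), gives
$$z_{t+1}=z_t+\mathbf 1_{\rm push}\,\kappa a\,c_{lj\beta}\sin(u_{t,1})\,G(z_t)e_l+O(\kappa^2a^2)+\zeta_t^z,\tag{4}$$
$$u_{t+1}=H_t(z_t)\sin u_t+O(\kappa^2a^2)+\zeta_t^u.\tag{5}$$
Here $H_t(z)$ is $W_i(z_j)$, $z_iI$ or $I$, according to the stage. At a reset, the first term of (5) is $ae_1$. Within a phase, consecutive products of the matrices $H_t(z)$ have norm at most $\Lambda$.

For each time $t$ in the cycle, we require
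$$\Big|\sum_{s<t}\zeta_s^z\Big|\le\kappa\delta,\qquad\Big|\sum_{s<t}H_{t-1}(z)\cdots H_{s+1}(z)\,\zeta_s^u\Big|\le\kappa\delta.\tag{6}$$
The first sum starts with the cycle, and the second with the latest reset. Noise is set to zero from the stopping time on. By Lemma A.3 with $V=CL\Lambda^2$, each inequality fails with probability at most
$$C\exp\big(-c\kappa^4n/(\Lambda^{10}L^3)\big).\tag{7}$$

Assume (6). The next two estimates hold up to and including the stopping time. Summing (4) gives
$$|z_t-z|\le C\Lambda\delta=\frac{C\kappa}{\Lambda^3L}.\tag{8}$$
In (5), replace $H_t(z_t)\sin u_t$ by $H_t(z)u_t$. The deterministic error per step is then at most
$$C\big(\Lambda\delta\cdot\Lambda a+(\Lambda a)^3+\kappa^2a^2\big)\le\frac{C\kappa a}{\Lambda L}.$$
A phase has $O(L)$ such errors, each amplified by at most $\Lambda$. So if the latest reset was at step $s$, then
$$u_t=aH_{t-1}(z)\cdots H_{s+1}(z)e_1+O(\kappa a).\tag{9}$$
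For small $\kappa$, (8) and (9) show that the stopping time does not occur in this cycle.

During a push, (9) reads $u_{t,1}=a\big(z^\beta f(z_j)+O(\kappa)\big)$. Substitute this into (4) and sum over the cycle. The cycle ends at
$$z+\delta\big(G(z)P(z)F(z)+O(\kappa)\big).$$
By (3), $|GPF-F|_\infty\le1/4$. Also $\delta\sup|f'|\le C\kappa$. Fix $\kappa$ small enough for Lemma B.2 to apply. Then the cycle ends in $\mathcal B$.

By induction on cycles, $|\mu_t-\mu_0|\le C/L$ until (6) first fails. A union bound over $t\le T$ in (7) proves part A when $\Lambda=3$. When $\Lambda=L^4$, the exponent in (7) is $-cnL^{-43}$, which proves part B. ∎

### B.4. A Single Corrector: Part C

We replace the schedule by a clock stored in the pilots. Let $L$ be odd, and take $S$ and $f$ from the two-dimensional case of Lemma B.1. Let $q\le1/e$ be a small constant, and put
$$\omega=e^{2\pi\mathrm i/L},\qquad\varrho=q^{1/L},\qquad a=L^{-4},\qquad\eta=L^{-9}.$$
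Here $O(\cdot)$ may depend on $q$, but the constant in a bound written $Cq$ does not.

**The registers.** A real register is a pilot mean divided by $a$, and a complex register uses two pilots. We use registers $w-1\in\mathbb C$, $h\in\mathbb C$, $v_j\in\mathbb C^2$ and $R_{j,\beta}\in\mathbb R$, for $j\le k$ and $|\beta|\le\deg P$. This fixes $r_0$. Initially $w=1$ and the other registers vanish. The intended simultaneous update is
$$
\begin{aligned}
w&\leftarrow\omega w\big(1+\eta(1-|w|^2)-\mathrm i\eta\operatorname{Im}h/q\big),\\
h&\leftarrow\varrho wh+1,\qquad v_j\leftarrow\varrho wS(z_j)v_j+e_1,\\
R_{j,0}&\leftarrow\operatorname{Re}(v_{j,1}-1)/q,\qquad R_{j,\beta}\leftarrow z_iR_{j,\beta-e_i},\\
z&\leftarrow z+\eta\,G(z)\sum_{l,j,\beta}c_{lj\beta}R_{j,\beta}\,e_l,
\end{aligned}
$$
where $i$ is the first index with $\beta_i>0$.

**The corrector.** The register updates are polynomial in $u$ and affine in $z$. Implement the term $\omega w$ exactly, using $y$ in place of $u$. In all other terms, replace each $u_i$ by $\sin u_i$. The resulting trigonometric polynomials have bounded unbiased estimators, because
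$$\mathbb Ee^{\mathrm i\langle m,y\rangle}=e^{-|m|^2/2}e^{\mathrm i\langle m,u\rangle}.$$
Use these estimators, with $\phi(x)$ in place of $z$. Finally, move $x$ by $(\eta/a)\sum c_{lj\beta}\psi(y_{j,\beta})V_l(x)$, where $y_{j,\beta}$ is the pilot of $R_{j,\beta}$.

This corrector has $|g|\le O(L^4)(1+|\Phi|)$. By a rescaling of Lemma A.3, each step has $|\zeta_t|\le L^{-18}$ except with probability $C\exp(-cnL^{-44})$. Assume this noise bound at every step up to $T$.

**The dynamics.** We show by induction that $z\in\mathcal Z'$, $|w|\le2$, $|h|,|v_j|\le7L$ and $|R_{j,\beta}|\le9L/q$. Under these bounds, the actual update differs from the intended one by $O(L^{-14})$ for $w$, by $O(L^{-10})$ for $z$, and by $O(L^{-5})$ for the other registers.

Write $w_t=|w_t|\,\omega^te^{\mathrm i\tau_t}$ with $\tau_0=0$. Then
$$|w_{t+1}|-1=(|w_t|-1)\big(1-\eta|w_t|(1+|w_t|)\big)+O(L^{-14}),$$
so $|w_t|=1+O(L^{-5})$. Also $\tau_{t+1}=\tau_t-\eta\operatorname{Im}h_t/q+O(L^{-14})$.

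Over any $2L^2$ steps, $(z,\tau)$ changes by $O(L^{-6})$. Freezing it on such a window gives
$$v_j(t+1)=\varrho\,\omega^te^{\mathrm i\tau}S(z_j)v_j(t)+e_1+O(L^{-4}).$$
Powers of $S$ have norm at most $3$, and $\sum_m\varrho^m\le2L$. Unrolling for $L^2$ steps, or back to time zero, gives $|v_j|\le6L+o(1)$. The same holds for $h$, and the bound on $R_{j,\beta}$ follows. For $t\ge L^2/2$, unrolling also gives
$$v_j(t)=\sum_{m\ge0}\varrho^me^{\mathrm im\tau}\omega^{mt-m(m+1)/2}S(z_j)^me_1+O(L^{-3}).$$

Average this over $L$ consecutive times. Only multiples $m$ of $L$ survive. For these, $\omega^{m(m+1)/2}=1$ because $L$ is odd. The average is therefore
$$\sum_{p\ge0}q^pe^{\mathrm ipL\tau}S(z_j)^{pL}e_1+O(L^{-3}).$$
The same formula holds for $h$, with $S$ and $e_1$ replaced by $1$. Moreover,
$$R_{j,\beta}(t)=z^\beta\operatorname{Re}\big(v_{j,1}(t-1-|\beta|)-1\big)/q+O(L^{-5}).$$
Thus, from time $L^2$ on, each block of $L$ steps acts as
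$$\tau\mapsto\tau-\eta L\big(\sin(L\tau)+e'\big),\qquad z\mapsto z+\eta L\big(\cos(L\tau)\,G(z)P(z)F(z)+e''\big),$$
with $|e'|,|e''|\le Cq+O(1/L)$.

At time $L^2$ we have $|L\tau|\le\pi/6$ and $z\in\mathcal B$. For small $q$, the first map preserves $|L\tau|\le\pi/6$, by the monotonicity argument of Lemma B.2. Then $\cos(L\tau)\ge1/2$, so Lemma B.2 and (3) show that the second map preserves $\mathcal B$. This closes the induction. All pilot means are $O(aL)$, so $|\mu_t-\mu_0|\le C/L$. A union bound on the noise proves part C. ∎

## C. Mathematical Theory: The Proof of Theorem 4.4

We change the measure so that the loop for one target is carried toward another. The change is chosen to make the law of a single sample an *exact* mixture of its laws in the two loops. Since (1) is linear in the empirical distribution, this controls the mean for every corrector.

**Step 1: a quiet window.** We may assume $\varepsilon\ge1/n$, since the claim at $1/n$ implies it for smaller $\varepsilon$. Fix $\mu^A\in\mathcal K$, and let $U$ be its ball from Lemma A.1. By connectedness, choose $\mu^B\in\mathcal K$ with $|\mu^A-\mu^B|=6\varepsilon$. Let $\mathcal B_A,\mathcal B_B$ be the closed $\varepsilon$-balls about these points. Both lie in the $7\varepsilon$-ball about $\mu^A$, which lies in $U$ for small $\varepsilon_0$.

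Put $L=\lceil1/(\varepsilon+\alpha)\rceil\le n$. We may assume $T\ge L$. There are at least $T/(2n)$ disjoint windows of length $L$ in $[0,T]$. In one of them, the probabilities that the two loops first exit their balls sum to at most $2n/T$. Each loop survives to the start of that window with probability at least $1/2$. So there are states $A_0\in\mathcal B_A$ and $B_0\in\mathcal B_B$ from which the exit probabilities in the window are at most $4n/T$.

Relabel the window as $[0,L]$, and truncate as in Appendix A. Let $A_t,B_t$ be the resulting chains, with real-data terms $\alpha\mu^A$ and $\alpha\mu^B$. To define them after exit, let $A_t$ draw its samples from $p_{[A_t]}$, where $[A_t]=A_t$ inside $\mathcal B_A$ and $[A_t]=\mu^A$ otherwise. Treat $B_t$ in the same way. For all $t\le L$,
$$|A_t|,|B_t|\le Cn,\qquad\mathbb P(A_t\notin\mathcal B_A),\ \mathbb P(B_t\notin\mathcal B_B)\le\delta:=16n^2/T.$$
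If $\delta>n^{-3}$ we are done, so assume $\delta\le n^{-3}$. Changing a state on an event of probability at most $n^{-3}$ changes its mean by $O(n^{-2})=O(\varepsilon^2)$.

**Step 2: the change of measure.** We define laws $Q_t$ on the first $t$ steps of the $A$-chain, starting with the trivial law $Q_0$. Given $Q_t$, put $s_t=(t+1)/L$ and
$$\rho_t=\operatorname{Law}_{Q_t}[A_t],\qquad\rho_t'=(1-s_t)\operatorname{Law}_{\mathbb P}[A_t]+s_t\operatorname{Law}_{\mathbb P}[B_t].$$
Let $w_t=p_{\rho_t'}/p_{\rho_t}$, and let $Z_t=\int w_t\,p_{[A_t]}$, which is a function of $A_t$. Define
$$\frac{dQ_{t+1}}{d\mathbb P}=\frac{dQ_t}{d\mathbb P}\cdot Z_t\prod_{i=1}^n\frac{w_t(X_{t,i})}{Z_t}.\tag{10}$$
This is a probability law, because $\mathbb E_{Q_t}Z_t=\int w_tp_{\rho_t}=1$. The laws $Q_t$ need not be marginals of one another.

Under $Q_{t+1}$, each $X_{t,i}$ has density $w_tp_{\rho_t}=p_{\rho_t'}$. Its seed is independent of it and keeps its original law. So the expectation of $g_t$ is the $s_t$-mixture of its expectations in the two original chains. By (1), for every $t\le L$,
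$$\mathbb E_{Q_t}A_t=\Big(1-\frac tL\Big)\mathbb EA_t+\frac tL\,\mathbb EB_t+\frac{\alpha t}{L}(\mu^A-\mu^B).\tag{11}$$

**Step 3: the changed chain exits.** At $t=L$, equation (11) gives
$$|\mathbb E_{Q_L}A_L-\mu^A|\ge6(1-\alpha)\varepsilon-\varepsilon-O(\varepsilon^2)\ge2\varepsilon-O(\varepsilon^2).$$
If $Q_L(A_L\notin\mathcal B_A)\le n^{-3}$, the left side would be at most $\varepsilon+O(\varepsilon^2)$. Hence there is a least integer $t^*\le L$ with
$$Q_{t^*}(A_{t^*}\notin\mathcal B_A)>n^{-3}.$$

**Step 4: the cost.** For $t<t^*$, the mean of $\rho_t$ is within $O(\varepsilon^2)$ of (11). The mean of $\rho_t'$ is within $O(\varepsilon^2)$ of $(1-s_t)\mathbb EA_t+s_t\mathbb EB_t$. So the two means differ by $O(\varepsilon/L+\alpha\varepsilon+\varepsilon^2)$. By Lemma A.1, for every value of $A_t$,
$$\int(w_t-1)^2p_{[A_t]}\le\eta^2,\qquad\eta:=C\varepsilon(\varepsilon+\alpha)\le\tfrac12.$$
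In particular, $|Z_t-1|\le\eta$. Under $\mathbb P$, the new factor in (10) has conditional second moment
$$Z_t^2\Big(1+\frac{\operatorname{Var}_{[A_t]}w_t}{Z_t^2}\Big)^n\le\exp(2\eta+4n\eta^2).$$
Since $L\le2/(\varepsilon+\alpha)$, it follows that
$$\mathbb E\big(dQ_{t^*}/d\mathbb P\big)^2\le C\exp\big(Cn\varepsilon^2(\varepsilon+\alpha)\big).$$
By Cauchy–Schwarz and Step 3,
$$n^{-6}\le C\delta\exp\big(Cn\varepsilon^2(\varepsilon+\alpha)\big).$$
Substituting $\delta=16n^2/T$ proves the theorem. ∎

## D. Mathematical Theory: The Proof of Theorem 4.5

We show that a loop which holds an open set of targets must depend smoothly on its starting point over $n$ generations. It then cannot damp its own sampling noise.

Suppose the theorem fails for some $b$. For every integer $D$ there are then $n\ge D$ and a schedule that holds $\mathcal K$ to accuracy $\varepsilon=n^{-b}$ for $n^D$ generations. We work along this sequence, and call a quantity *negligible* if it is $O(n^{-A})$ for every fixed $A$. Implied constants may depend on fixed cubes, exponents and derivative orders. They never depend on $n$ or on time.

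**Step 1: a quiet window.** Take a ball $U\subset\mathcal K$ as in Lemma A.1, and a closed cube $B_0\subset U$. Consider the $O(\varepsilon^{-d})$ points of $\varepsilon\mathbb Z^d$ whose $\varepsilon$-balls lie in $B_0$. Among the $n^{D-1}$ windows of length $n$, there is one in which the first-exit probabilities of all these targets have a negligible sum. Relabel it $[0,n]$.

Each loop survives with probability at least $1/2$. So for each time $s$ and each grid point, its ball contains a state from which exit during $[s,n]$ has negligible probability. Let $\Gamma_s$ be the set of these states.

Truncate as in Appendix A, and freeze the chain when it leaves $B_0$. The exit probabilities remain negligible. Since $\alpha=0$, the same Markov chain serves all targets. For a multi-index $\beta\ne0$, put
$$m_\beta^{s,t}(\mu)=\mathbb E\big[(\mu_t-\mu)^\beta\mid\mu_s=\mu\big].$$
States are bounded by $Cn$, so
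$$m_\beta^{s,t}=O(\varepsilon^{|\beta|})\quad\text{on }\Gamma_s.\tag{12}$$

Call a sequence of lengths $\ell=\ell(n)$ *regular* if the following holds for every closed cube $B$ in the interior of $B_0$ and all fixed $\beta,j,A$. Uniformly over $0\le s\le t\le n$ with $t-s\le\ell$, there is a function $\tilde m$ with
$$\sup_B|m_\beta^{s,t}-\tilde m|=O(n^{-A}),\qquad\|\tilde m\|_{C^j(B)}=O(n^{|\beta|}).\tag{13}$$

The length $1$ is regular. To see this, expand the power of the average in (1). Then $m_\beta^{s,s+1}$ is a polynomial, with bounded coefficients, in $\mu$ and the moments $\mathbb E_\mu g_s^\gamma$. Each term has total order at most $|\beta|$ in $g_s$. Now apply Lemma A.1(1) with $|g_s|\le Cn$.

**Step 2: the derivative bound improves itself.** We claim that for regular $\ell$, the approximants can be chosen with
$$\|\tilde m\|_{C^j(B)}=O(\varepsilon^{|\beta|/2}).\tag{14}$$

First, every $h\in C^K(B)$ satisfies
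$$\|h\|_{C^0(B)}\le C\Big(\max_{\Gamma_s\cap B}|h|+\varepsilon^K\|h\|_{C^K(B)}\Big).\tag{15}$$
Indeed, cover $B$ by subcubes $Q$ of side $J\varepsilon$, with $J$ a large constant. On $Q$, the function $h$ is within $C\varepsilon^K\|h\|_{C^K}$ of a polynomial $p$ of degree less than $K$. By scaling, $\sup_Q|\nabla p|\le C_K\sup_Q|p|/(J\varepsilon)$. Every point of $Q$ is within $C_d\varepsilon$ of $\Gamma_s\cap Q$. For large $J$ this gives $\sup_Q|p|\le2\max_{\Gamma_s\cap Q}|p|$, which proves (15).

Now use (13) with a large $A$ and a large derivative order $K$. By (12) and (15), $\|\tilde m\|_{C^0}=O(\varepsilon^{|\beta|})$. The standard interpolation inequality on a cube,
$$\|h\|_{C^j}\le C\|h\|_{C^0}^{1-j/K}\|h\|_{C^K}^{j/K},$$
gives (14) when $K$ is large enough.

In particular, for even $R$, the displacement over at most $\ell$ steps from any point of $B$ has $R$-th moment $O(\varepsilon^{R/2})$. By Markov's inequality, it exceeds $\varepsilon^{1/3}$ with negligible probability.

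**Step 3: if $\ell$ is regular, so is $N\ell$, where $N=\lfloor\varepsilon^{-1/4}\rfloor$.** Take cubes $B\subset B'\subset B''\subset B_0$, each in the interior of the next. Split an interval $[s,t]$ of length at most $N\ell$ into $N$ blocks of length at most $\ell$, with transition operators $\mathsf P_1,\dots,\mathsf P_N$. Since $N\varepsilon^{1/3}\to0$, a chain started in $B$ lies in $B'$ at all block endpoints, except with negligible probability.

Fix $j$ and a large even $R$, and put $K=j+R(R+2)$. For block $i$ and $1\le|\gamma|<R$, Step 2 gives approximants $\tilde m_{i,\gamma}$ on $B''$ with error $O(\varepsilon^{R/2})$ and $C^K$ norm $O(\varepsilon^{1/2})$. Define
$$\mathsf D_i=\sum_{1\le|\gamma|<R}\frac{\tilde m_{i,\gamma}}{\gamma!}\,\partial^\gamma.$$
Suppose $\|h\|_{C^R(B'')}=O(1)$, and extend $h$ by zero outside $B''$. Taylor's theorem and the moment bounds give
$$\mathsf P_ih=(I+\mathsf D_i)h+O(\varepsilon^{R/2})\quad\text{on }B'.\tag{16}$$

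Let $h$ be a fixed monomial. On $B''$, put $h_{i,0}=h$ and
$$h_{i,p}=\sum_{i<i_1<\dots<i_p\le N}\mathsf D_{i_1}\cdots\mathsf D_{i_p}h,\qquad h_i=\sum_{p=0}^Rh_{i,p}.$$
Each $\mathsf D_i$ costs fewer than $R$ derivatives and gains a factor $O(\varepsilon^{1/2})$. Hence
$$\|h_{i,p}\|_{C^{K-pR}(B'')}=O\big((N\varepsilon^{1/2})^p\big)=O(\varepsilon^{p/4}).$$
The identity $h_{i-1,p}=h_{i,p}+\mathsf D_ih_{i,p-1}$ gives
$$(I+\mathsf D_i)h_i-h_{i-1}=\mathsf D_ih_{i,R}=O(\varepsilon^{R/4}).$$
Combine this with (16), and telescope from $h_N=h$. For $\mu\in B$,
$$\mathbb E[h(\mu_t)\mid\mu_s=\mu]=h_0(\mu)+O(N\varepsilon^{R/4}),\qquad\|h_0\|_{C^j(B)}=O(1).$$
Since $R$ is arbitrary, the error can be made $O(n^{-A})$. Expanding $(\mu_t-\mu)^\beta$ into monomials proves (13) for $N\ell$.

Applying this step $\lceil5/b\rceil$ times shows that the length $n$ is regular.

**Step 4: noise accumulates.** Fix a cube $B$ in the interior of $B_0$. Let
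$$H_s(\mu)=\mathbb E[\langle e_1,\mu_n\rangle\mid\mu_s=\mu]=\langle e_1,\mu\rangle+m_{e_1}^{s,n}(\mu).$$
For $\mu\in B$ put $\mu'=\mu+n^{-1/2}e_1$. By (13) and (14) on a slightly larger cube,
$$H_s(\mu')-H_s(\mu)\ge\tfrac12n^{-1/2}.$$
These two values are the expectations of the same statistic $H_{s+1}(\mu_{s+1})$ when the $n$ samples come from $p_{\mu'}$ and from $p_\mu$. By Lemma A.1(2),
$$\chi^2\big(p_{\mu'}^{\otimes n}\,\|\,p_\mu^{\otimes n}\big)\le(1+C/n)^n-1=O(1).$$
By Cauchy–Schwarz, a squared difference of expectations is at most the variance times the $\chi^2$ divergence. Therefore
$$\operatorname{Var}\big(H_{s+1}(\mu_{s+1})\mid\mu_s=\mu\big)\ge c/n\qquad(\mu\in B,\ s<n).$$

Start the chain at a point of $\Gamma_0$ near the center of $B$. It stays in $B$ except with negligible probability. The process $H_s(\mu_s)$ is a martingale, so its $n$ increments have total variance at least $c/2$. But its final value $\langle e_1,\mu_n\rangle$ has variance $O(\varepsilon^2)$ by (12). This is a contradiction. ∎

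## E. Discussion: The Main Limitations

The results concern exponential families of fixed dimension, and the constants depend on the family. The positive result needs the independent Gaussian pilots of Assumption 4.2. Its correctors establish what is achievable, and we do not claim that a physics simulator behaves like them. They preserve the initial fit and do not improve it.

The lower bounds apply to correctors that return one sample for each input. They do not cover accept/reject filters, operations on whole batches, or trainers that store or round the parameters. Finally, the matching rate in Corollary 4.6 is proved only for $n^9\le T\le e^{cn}$, although the bounds of Theorem 4.3 hold at every horizon.
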